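# A Short Proof of the Convergence of Adversarial Training in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

Gao, Cai, Li, Wang, Hsieh and Lee [4] showed that adversarial training of a wide, deep ReLU network reaches a surrogate loss within $\epsilon$ of the best robust loss near initialization, whatever attack is used. Their proof rests on the perturbation theory of Allen-Zhu, Li and Song [1]. We give a short, self-contained proof with the same width and the same iteration complexity. Randomly changing the signs of the neurons reduces every matrix estimate to the singular value bound for a single Gaussian matrix. One deterministic induction, in a norm that sees only a few rows at a time, then controls both the forward and the backward pass. We also correct the relation between step size and number of steps in the original statement, and show that the correction is necessary.

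## 1 Introduction

Adversarial training [10] replaces each training input by an adversarial example and then takes a gradient step. The main theorem of Gao et al. [4, Theorem 4.1] analyzes this procedure for ReLU networks of depth $H$ and width $m$ on inputs in $\mathbb R^d$, with each layer kept within distance $R/\sqrt m$ of its initial value. If $m$ is at least of order $\max(R^9H^{16}/\epsilon^7,d^2)$, then order $R^2H^2/\epsilon^2$ steps bring the loss under the attack within $\epsilon$ of the best robust loss in that region.

The optimization part of the argument is a standard regret bound. The hard part is to show that the gradient of the network barely changes in the region, for all inputs at once and without paying exponentially in $H$. The original proof has six lemmas and imports Lemmas 7.1, 7.3, 8.2 and 8.7 of [1], where most of this work is done. Those results treat forward norms, matrix products, forward perturbation and backward perturbation in turn.

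We prove the theorem from textbook facts. The contributions are as follows.

- We derive all the norm bounds at initialization from one estimate for one Gaussian layer (Lemmas A.1 and A.2).
- We replace the separate forward and backward perturbation theories by one telescoping identity (Lemma A.3). It is estimated in the largest spectral norm of a submatrix with few rows. In this norm, products of layers are bounded by 3 at every depth.
- We recover the width and iteration complexity of [4], for a range of step sizes larger by a factor of order $H$ (Theorem 4.1).
- We show that the relation $T=\Theta(R^2/(m\alpha\epsilon))$ printed in [4], between the number of steps $T$ and the step size $\alpha$, needs a further factor $H$. Without it the statement is false (Proposition 5.1). Our larger step size offsets this factor.

## 2 Related Work

**Convergence of adversarial training.** We keep two ideas of [4]: the attack is treated as the opponent in online gradient descent [14], and the inputs are covered by a net. Cao and Gu [2] also combine near-linearity with an online argument, for ordinary training. Zhang et al. [12] remove the projection and obtain small robust loss at polynomial width for two-layer ReLU networks on separated data. Li and Telgarsky [6] study the adversarial test error of shallow networks.

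**Stability of deep ReLU networks.** Bounds polynomial in the depth go back to Allen-Zhu, Li and Song [1] and to Zou et al. [15]. Several of our devices come from these works: bounding products of layers between sparse vectors, splitting coordinates into blocks, and writing a difference of ReLUs with a diagonal matrix. Counting changed gates through small preactivations appears for two layers in [7, 9].

More recently, Li et al. [8] sharpened the linearization error on a finite sample to $\widetilde O(H^{8/3}R^{4/3}m^{-1/6})$ in a closely related model. Zhou et al. [13] obtain estimates uniform over the inputs, for regression. Our contribution is the choice of norm that lets a single induction do the perturbation analysis, and the short proof that results.

**Sign symmetry.** Hanin and Nica [5, Proposition 2] used random signs to show that the Jacobian of a random ReLU network is distributed, up to signs, as a product of independent weight matrices and Bernoulli masks. Dirksen et al. [3] use this equivalence to estimate Lipschitz constants. The symmetry argument in Lemma A.2 is that of [5], and we include its proof.

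## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and let $\mathcal S$ be the unit sphere of $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius norm of a matrix or a tuple of matrices is $\|\cdot\|_F$. A *mask* is a diagonal matrix with entries in $\{0,1\}$.

We use the following standard facts, and no other outside results.

- **Gaussian matrices** [11, Corollary 5.35]. If $\Gamma$ is a $q\times k$ matrix with independent $\mathcal N(0,1)$ entries and $\beta\ge0$, then with probability at least $1-2e^{-\beta^2/2}$, every unit vector $v$ satisfies $\big|\|\Gamma v\|-\sqrt q\big|\le\sqrt k+\beta$.
- **Hoeffding's inequality.** If $q\sim\mathrm{Bin}(m,1/2)$, then $\mathbb P(|q-m/2|>\beta)\le 2e^{-2\beta^2/m}$.
- **Counting.** The sphere $\mathcal S$ has an $r$-net of size at most $(1+2/r)^d$ [11, Lemma 5.2]. For $1\le s\le m$, at most $(em/s)^s$ masks of size $m$ have rank at most $s$.

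### 3.2 Deep Neural Networks

The model is that of [4]. For an input $x\in\mathcal S$ and weights $W=(W_1,\dots,W_H)$ with $W_h\in\mathbb R^{m\times m}$, put
$$
z_0=x_0=Ax,\qquad z_h=W_hx_{h-1},\qquad x_h=\sigma(z_h)\quad(h\in[H]),\qquad f(W,x)=a^\top x_H,
$$
where $\sigma$ is the ReLU. The matrix $A\in\mathbb R^{m\times d}$ and the initial weights $\bar W_1,\dots,\bar W_H$ have $\mathcal N(0,2/m)$ entries, and $a\in\mathbb R^m$ has $\mathcal N(0,1)$ entries, all independent. Only $W$ is trained.

The *gates* of layer $h$ form the mask $D_h=\operatorname{diag}(\mathbb I\{z_h\ge0\})$, and $D_0=I$. The gradient $\nabla f=(\nabla_1f,\dots,\nabla_Hf)$ is the one computed by backpropagation:
$$
\nabla_hf(W,x)=\big(a^\top D_HW_H\cdots D_{h+1}W_{h+1}D_h\big)^\top x_{h-1}^\top. \tag{1}
$$

**Assumption 3.1 (Loss Function).** The loss $\ell(u,y)$ is convex and 1-Lipschitz in $u$.

We write $\ell'$ for its derivative in $u$, or for any subgradient. The further assumptions of [4], smoothness and $\ell(y,y)=0$, are not needed.

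### 3.3 Attacks and the Surrogate Loss

Let $(\xi_i,y_i)_{i\in[n]}$ be the training set, and let $\mathcal B(\xi_i)\subset\mathcal S$ be the set of allowed perturbations of $\xi_i$.

**Definition 3.1 (Attack, Surrogate Loss and Robust Loss).** An attack is any map $\mathcal A$ with $\mathcal A(W,\xi_i)\in\mathcal B(\xi_i)$. Its surrogate loss and the robust loss are
$$
L_{\mathcal A}(W)=\frac1n\sum_{i=1}^n\ell\big(f(W,\mathcal A(W,\xi_i)),y_i\big),\qquad
L_*(W)=\frac1n\sum_{i=1}^n\sup_{x\in\mathcal B(\xi_i)}\ell\big(f(W,x),y_i\big).
$$

## 4 Convergence of Adversarial Training

Let $\Pi$ be the Euclidean projection onto
$$
B(R)=\big\{W:\ \|W_h-\bar W_h\|_F\le R/\sqrt m\ \text{ for all }h\in[H]\big\}.
$$
Training starts at $W^0=\bar W$. At step $t$ it computes $\xi_i^t=\mathcal A(W^t,\xi_i)$ and sets
$$
g^t=\frac1n\sum_{i=1}^n\ell'\big(f(W^t,\xi_i^t),y_i\big)\nabla f(W^t,\xi_i^t),\qquad W^{t+1}=\Pi(W^t-\alpha g^t).
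$$

**Theorem 4.1 (Convergence of Projected Gradient Descent).** *There is an absolute constant $C$ with the following property. Let $R\ge1$, $0<\epsilon\le RH$ and*
$$
m\ge\max\left(C\,\frac{R^9H^{16}}{\epsilon^7},\ d^2\right).
$$
*With probability at least $1-\exp(-(mRH)^{2/3})$ over the initialization, the following holds for every training set, every attack and every loss satisfying Assumption 3.1. If $0<\alpha\le\frac{\epsilon}{50mH}$ and $T\ge\frac{4HR^2}{m\alpha\epsilon}$, then*
$$
\min_{t\in[T]}L_{\mathcal A}(W^t)-\inf_{U\in B(R)}L_*(U)\le\epsilon .
$$
*In particular, $T=\lceil200R^2H^2/\epsilon^2\rceil$ steps suffice at the largest step size.*

**Remark.** The step sizes $\alpha=O(\epsilon/(mH^2))$ of [4] are included. The factor $H$ in the condition on $T$ is explained in Section 5.

**Remark.** The normalizations affect only the constants. For a $\Lambda$-Lipschitz loss with $\Lambda>1$, apply the theorem to $\ell/\Lambda$ with accuracy $\epsilon/\Lambda$ and step size $\Lambda\alpha$. For $R=\Omega(1)$ below 1, use Lemma A.5 with radius 1 in the proof.

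The range $\epsilon\le RH$ contains every $\epsilon\le1$. For $\epsilon>RH$, the same proof with $\eta=c/H$ works once $m\ge\max(CR^2H^9,d^2)$. The proof in [4] needs the stronger condition $m=\Omega(R^2H^{12}\log^6m)$ for every $\epsilon$, through its Lemma A.6.

### 4.1 Proof Sketch

We compare the network at $(W,x)$ with the initial network at a nearby net point $\bar x$. For a suitable $s\ll m$, let $\|M\|_{(s)}$ be the largest spectral norm of a submatrix formed by at most $s$ rows of $M$.

After the signs of the neurons are randomized, the initial gates are independent of the weights. Each gated layer is then nearly an isometry on any given $s$-dimensional subspace. So initial products of layers have $\|\cdot\|_{(s)}\le2$, and their $s\times s$ submatrices are small.

The norm $\|\cdot\|_{(s)}$ then does three jobs. A change of $s$ gates reads only $s$ rows of the layers below it, so the bound on products survives perturbation. To rule out $s$ changed gates, one need only bound $s$ coordinates of the change in the preactivations. Finally, the backpropagated vector is a single row, for which $\|\cdot\|_{(s)}$ is the ordinary norm.

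It follows that the gradient is nearly constant on $B(R)$, and the regret bound applies. Appendix A contains the full proof.

## 5 Depth Requirement on the Training Time

The last display of the proof of [4, Theorem 4.1] bounds the squared distance from $\bar W$ to a point of $B(R)$ by $R^2/m$. Since $B(R)$ constrains each layer separately, this squared distance can be $HR^2/m$. The missing factor cannot be recovered by another argument.

**Proposition 5.1 (The Factor $H$ Is Necessary).** *Let $K\ge1$, $H>1600K$ and $0<\epsilon\le1$, and let $R$ and $m$ be as in Theorem 4.1. Take the loss $\ell(u,y)=(y-u)\tanh y$, which is smooth, convex and 1-Lipschitz in $u$ and has $\ell(y,y)=0$. There is a one-point training set such that, with the probability in Theorem 4.1, every run with $\alpha T\le KR^2/(m\epsilon)$ satisfies*
$$
\min_{t\in[T]}L_{\mathcal A}(W^t)-\inf_{U\in B(R)}L_*(U)>\epsilon .
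$$

The proof is in Appendix B. It is not used for Theorem 4.1.

## 6 Discussion on Limitations and Future Directions

*Smaller width.* The choice of $s$ enters the proof only through the two inequalities (2) below. These also hold for $s=\lceil10^{-4}\eta^2m/\log(1/\eta)\rceil$ once $m$ exceeds a constant multiple of $R^2H^2\eta^{-6}\log^3(1/\eta)$. The term $R^9H^{16}/\epsilon^7$ in Theorem 4.1 can therefore be lowered to $R^8H^{14}\epsilon^{-6}\log^3(eRH^2/\epsilon)$. We do not know the best exponent of $H$.

*Scope of the guarantee.* As in [4], the algorithm uses a projection, and the bound concerns the attack used in training. Whether $B(R)$ contains a network of small robust loss is a separate question, studied for two layers in [4, 12].

## Appendix A. Proof of the Convergence Result in Section 4

Let $c\le1/224$ be a sufficiently small positive absolute constant. In all the lemmas we assume
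$$
R\ge1,\qquad 0<\eta\le c/H,\qquad m\ge\max\big(10^6R^2H^2\eta^{-7},\,d^2\big).
$$
Put $r=R/\sqrt m$, $s=\lceil\eta^{7/3}m\rceil$ and $p=s/m$. Since $\eta^{7/3}\le p\le2\eta^{7/3}$ and $c$ is small,
$$
Hr\le\frac{p^{3/2}}{1000},\qquad p\log\frac ep\le\frac{\eta^2}{600}. \tag{2}
$$
The first inequality gives $s\ge100(mRH)^{2/3}\ge d$. The second gives $p\le\eta^2/600$.

For a matrix or column vector $M$ with at most $m$ rows, define
$$
\|M\|_{(s)}=\max\{\|QM\|:\ Q\text{ is a mask of rank at most }s\}.
$$
This norm equals $\|M\|$ when $M$ has one row. It satisfies
$$
\|MN\|_{(s)}\le\|M\|_{(s)}\|N\|,\qquad \|M\|\le\sqrt{2/p}\,\|M\|_{(s)}, \tag{3}
$$
where the second bound follows by splitting the rows into at most $\lceil m/s\rceil\le2/p$ blocks.

We regard the output vector as a last layer, $W_{H+1}=\bar W_{H+1}=\sqrt{2/m}\,a^\top$. Fix $\bar x\in\mathcal S$, and let $\bar z_h,\bar x_h,\bar D_h$ be the preactivations, features and gates at $(\bar W,\bar x)$. For $0\le h\le k\le H+1$, put
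$$
\bar J_{k,h}=(\bar W_k\bar D_{k-1})\cdots(\bar W_{h+1}\bar D_h),\qquad \bar J_{k,k}=I .
$$

We begin with the estimates at initialization.

**Lemma A.1 (One Gaussian Layer).** *Let $G$ have $m$ rows and independent $\mathcal N(0,2/m)$ entries. Fix a mask $P$ of rank $q$ and a subspace $V$ of dimension at most $s$. With probability at least $1-2e^{-\eta^2m/200}$, every unit vector $v\in V$ satisfies $\big|\|PGv\|-\sqrt{2q/m}\big|\le\eta/3$.*

*Proof.* In orthonormal bases, $\sqrt{m/2}\,PG$ restricted to $V$ is a standard Gaussian $q\times\dim V$ matrix. Apply the Gaussian matrix bound with $\beta=\eta\sqrt m/10\ge\sqrt s$. The deviation is at most $2\beta\sqrt{2/m}\le\eta/3$. ∎

**Lemma A.2 (Initialization).** *With probability at least $1-O(H^2)e^{-s/3}$, all of the following hold.*

*(a) $\|A\|\le2$, and $1\le\|\bar x_h\|\le2$ for $0\le h\le H$.*

*(b) $\|\bar J_{k,h}\|_{(s)}\le2$ for $0\le h\le k\le H+1$.*

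*(c) $\|\bar J_{k,h}\bar W_hP\|_{(s)}\le\eta$ for $1\le h\le k\le H+1$ and every mask $P$ of rank at most $s$.*

*(d) For each $h\in[H]$, fewer than $s/2$ entries of $\bar z_h$ have absolute value at most $\tau:=p/(10\sqrt m)$.*

*Proof.* If $\bar x_{h-1}=0$, define $\bar D_h$ in this proof by using a fixed unit vector in place of $\bar x_{h-1}$. The identity $\bar x_h=\bar D_h\bar W_h\bar x_{h-1}$ remains true, and nothing is changed when (a) holds.

*Making the gates independent.* Let $\Sigma_1,\dots,\Sigma_H$ be diagonal matrices of fresh independent uniform signs, and let $\Sigma_0$ and $\Sigma_{H+1}$ be identities. Put $G_h=\Sigma_h\bar W_h\Sigma_{h-1}$.

For $h\in[H]$, condition on $A$ and on all weights and signs below layer $h$. Let $w^\top$ be a row of $\bar W_h$ and $\varsigma$ its sign in $\Sigma_h$. The corresponding row $\varsigma w^\top\Sigma_{h-1}$ of $G_h$ has independent $\mathcal N(0,2/m)$ entries. The map $(w,\varsigma)\mapsto(-w,-\varsigma)$ preserves the law of the pair, fixes this row of $G_h$, and almost surely reverses the gate $\mathbb I\{w^\top\bar x_{h-1}\ge0\}$. So the gate is a fair coin independent of the row.

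Different rows are independent, and their law does not depend on the conditioning. Likewise, $G_{H+1}$ has independent $\mathcal N(0,2/m)$ entries given all lower weights and signs. Hence $A,G_1,\dots,G_{H+1},\bar D_1,\dots,\bar D_H$ are independent, each $G_h$ has the law of $\bar W_h$, and the gates are fair coins.

*Parts (a)–(c).* Diagonal matrices commute, so the inner signs cancel in products. For any masks $P$ and $Q$,
$$
\begin{aligned}
\|\bar x_h\|&=\|(\bar D_hG_h)\cdots(\bar D_1G_1)A\bar x\|,\\
\|Q\bar J_{k,h}\bar W_hP\|&=\|(PG_h^\top)(\bar D_hG_{h+1}^\top)\cdots(\bar D_{k-1}G_k^\top)Q\|.
\end{aligned} \tag{4}
$$
We take $Q$ of rank at most $s$. For (c) we take $P$ of rank at most $s$. For (b), whose case $h=k$ is trivial, we take $P=\bar D_{h-1}$, so that the left side is $\|Q\bar J_{k,h-1}\|$.

By Hoeffding's inequality, $|2\operatorname{rank}(\bar D_j)/m-1|\le\eta/2$ for all $j\in[H]$, except with probability $2He^{-\eta^2m/8}$. Condition on such gates. Read each product in (4) from right to left, starting from $\mathbb R^d$ or from the range of $Q$. Each factor acts on a subspace of dimension at most $s$. This subspace is determined by the factors to its right, so it is independent of the factor's Gaussian matrix. By Lemma A.1, the factor multiplies every length in the subspace by a number that is

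- in $[1-\eta,1+\eta]$, if its mask is $\bar D_j$ with $j\ge1$;
- in $\sqrt2\,[1-\eta,1+\eta]$, if the factor is $A$ or $\bar D_0G_1^\top$;
- at most $\sqrt{2p}+\eta/3\le\eta/2$, if its mask has rank at most $s$.

Each product has at most $H+1$ factors, and at most one is of the second kind. Since $(1\pm\eta)^{H+1}\in[1/\sqrt2,\sqrt2]$, parts (a)–(c) follow.

By (2), at most $e^{\eta^2m/600}$ masks have rank at most $s$. We have therefore used Lemma A.1 at most $O(H^2)e^{\eta^2m/300}$ times. The total failure probability is $O(H^2)e^{-\eta^2m/600}\le O(H^2)e^{-s}$.

*Part (d).* Now condition only on the layers below $h$, and suppose $\|\bar x_{h-1}\|\ge1$. The entries of $\bar z_h$ are independent centered Gaussians of variance at least $2/m$. Each lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt{m/\pi}\le p/17$. The number $N$ of such entries thus satisfies
$$
\mathbb P(N\ge s/2)\le e^{-s/2}\,\mathbb Ee^N\le e^{-s/2+(e-1)s/17}\le e^{-s/3}.
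$$
A union bound over $h$ finishes the proof. ∎

The next two lemmas are deterministic and assume (a)–(d). Let $W\in B(R)$ and $\Delta_h=W_h-\bar W_h$, so that $\|\Delta_h\|\le r$. Call a diagonal matrix $E_j$ *admissible* if its entries lie in $[0,1]$ and it differs from $\bar D_j$ in at most $s$ places. With $E_0=I$, put
$$
J_{k,h}=(W_kE_{k-1})\cdots(W_{h+1}E_h),\qquad J_{k,k}=I.
$$

**Lemma A.3 (Perturbation of Products).** *Let $0\le h\le k\le H+1$. If $E_1,\dots,E_{k-1}$ are admissible, then*
$$
\|J_{k,h}-\bar J_{k,h}\|_{(s)}\le8H\eta\qquad\text{and}\qquad\|J_{k,h}\|_{(s)}\le3 .
$$

*Proof.* The first bound implies the second, by (b) and $8H\eta\le1$. We use induction on $k$, the case $k=h$ being trivial. Exchanging one factor at a time gives
$$
J_{k,h}-\bar J_{k,h}=\sum_{j=h+1}^{k}\bar J_{k,j}\Big[\bar W_j(E_{j-1}-\bar D_{j-1})+\Delta_jE_{j-1}\Big]J_{j-1,h}.
$$
The matrix $F=E_{j-1}-\bar D_{j-1}$ has $\|F\|\le1$, and $F=PFP$ for some mask $P$ of rank at most $s$. By (3), (b), (c) and the induction hypothesis, the $j$-th term has $\|\cdot\|_{(s)}$ at most
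$$
\|\bar J_{k,j}\bar W_jP\|_{(s)}\,\|PJ_{j-1,h}\|+\|\bar J_{k,j}\|_{(s)}\,r\,\|J_{j-1,h}\|\le3\eta+6r\sqrt{2/p}\le4\eta,
$$
where the last step uses (2). There are at most $H+1\le2H$ terms. ∎

**Lemma A.4 (Few Gates Change).** *Let $x\in\mathcal S$ with $\|x-\bar x\|\le r$, and let $z_k,x_k,D_k$ be computed at $(W,x)$. For $0\le k\le H$, the masks $D_k$ and $\bar D_k$ differ in fewer than $s$ places, and $\|x_k-\bar x_k\|\le\eta$.*

*Proof.* Let $E_j$ agree with $\bar D_j$ wherever $D_j$ does. At each other coordinate $i$, let its diagonal entry be
$$
\frac{\sigma(z_{j,i})-\sigma(\bar z_{j,i})}{z_{j,i}-\bar z_{j,i}}\in[0,1].
$$
Then $x_j-\bar x_j=E_j(z_j-\bar z_j)$, and so $z_k-\bar z_k=W_kE_{k-1}(z_{k-1}-\bar z_{k-1})+\Delta_k\bar x_{k-1}$. Unrolling this recursion gives
$$
z_k-\bar z_k=J_{k,0}A(x-\bar x)+\sum_{h=1}^kJ_{k,h}\Delta_h\bar x_{h-1}.
$$

We use induction on $k$. For $k=0$ we have $D_0=\bar D_0$ and $\|x_0-\bar x_0\|\le2r\le\eta$. If the claim holds below $k$, then $E_1,\dots,E_{k-1}$ are admissible. Lemma A.3 and (a) give
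$$
\|z_k-\bar z_k\|_{(s)}\le(H+1)\cdot3\cdot2r\le12Hr. \tag{5}
$$
By (3) and (2), $\|x_k-\bar x_k\|\le\|z_k-\bar z_k\|\le12Hr\sqrt{2/p}\le p\le\eta$.

Suppose the gates of layer $k$ differ on a set of $s$ coordinates. At each of them, $|z_{k,i}-\bar z_{k,i}|\ge|\bar z_{k,i}|$. By (d), this exceeds $\tau$ for more than half of them. Hence
$$
\|z_k-\bar z_k\|_{(s)}\ge\tau\sqrt{s/2}>p^{3/2}/15>12Hr,
$$
which contradicts (5). ∎

A second use of Lemma A.3, now with the actual gates, controls the gradient.

**Lemma A.5 (Stability of the Gradient).** *With probability at least $1-\exp(-(mRH)^{2/3})$, for all $x\in\mathcal S$, all $W,U\in B(R)$ and all $h\in[H]$,*
$$
\|\nabla_hf(W,x)\|_F\le5\sqrt m,\qquad\|\nabla_hf(W,x)-\nabla_hf(U,x)\|_F\le28H\eta\sqrt m .
$$

*Proof.* Take an $r$-net of $\mathcal S$ of size at most $(1+2/r)^d\le(3\sqrt m)^{\sqrt m}$. Recall that $s\ge100(mRH)^{2/3}$, that $H^2\le m$, and that $m\ge c^{-7}$ is large. So (a)–(d) hold at every net point, except with probability
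$$
O(H^2)(3\sqrt m)^{\sqrt m}e^{-s/3}\le e^{-s/100}\le\exp(-(mRH)^{2/3}).
$$

Given $x$, choose a net point $\bar x$ within distance $r$. By Lemma A.4, the matrices $E_j=D_j$ are admissible. With this choice, (1) reads
$$
\nabla_hf(W,x)=\sqrt{m/2}\;J_{H+1,h}^\top\,x_{h-1}^\top .
$$
Since $J_{H+1,h}$ has one row, Lemma A.3 applies to it in the Euclidean norm. Together with (a) and Lemma A.4, this gives $\|\nabla_hf(W,x)\|_F\le\sqrt{m/2}\cdot3(2+\eta)\le5\sqrt m$, and
$$
\begin{aligned}
\|\nabla_hf(W,x)-\nabla_hf(\bar W,\bar x)\|_F
&\le\sqrt{m/2}\,\Big(\|J_{H+1,h}-\bar J_{H+1,h}\|\,\|\bar x_{h-1}\|+\|J_{H+1,h}\|\,\|x_{h-1}-\bar x_{h-1}\|\Big)\\
&\le\sqrt{m/2}\,(16H\eta+3\eta)\le14H\eta\sqrt m .
\end{aligned}
$$
The same bound holds for $U$, and the triangle inequality completes the proof. ∎

**Proof of Theorem 4.1.** Take $\eta=c\epsilon/(RH^2)$ and $C=10^6c^{-7}$. The assumptions of this appendix then hold. We work on the event of Lemma A.5.

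Fix $x\in\mathcal S$ and $W,U\in B(R)$, and consider the segment $W+\theta(U-W)$, $\theta\in[0,1]$. A polynomial either vanishes identically or has finitely many zeros. So, by induction on the layers, finitely many points cut $[0,1]$ into intervals on which all preactivations are polynomials in $\theta$ and all gates are constant. On each interval, the product rule shows that (1) gives the derivative of $f$ along the segment. As $f$ is continuous,
$$
f(U,x)-f(W,x)=\int_0^1\big\langle\nabla f(W+\theta(U-W),x),\,U-W\big\rangle\,d\theta. \tag{6}
$$
Lemma A.5 now yields
$$
\big|f(U,x)-f(W,x)-\langle\nabla f(W,x),U-W\rangle\big|\le H\cdot28H\eta\sqrt m\cdot2r=56c\epsilon\le\epsilon/4. \tag{7}
$$

The rest is the regret argument of [14], used as in [4]. Fix $U\in B(R)$. By convexity of $\ell$, the bound $|\ell'|\le1$ and (7),
$$
\ell(f(W^t,\xi_i^t),y_i)-\ell(f(U,\xi_i^t),y_i)\le\ell'(f(W^t,\xi_i^t),y_i)\,\langle\nabla f(W^t,\xi_i^t),W^t-U\rangle+\epsilon/4 .
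$$
Since $\xi_i^t\in\mathcal B(\xi_i)$, averaging over $i$ gives
$$
L_{\mathcal A}(W^t)-L_*(U)\le\langle g^t,W^t-U\rangle+\epsilon/4 .
$$
Projection does not increase the distance to $U$, and $\|g^t\|_F^2\le25mH$ by Lemma A.5. Therefore
$$
2\alpha\langle g^t,W^t-U\rangle\le\|W^t-U\|_F^2-\|W^{t+1}-U\|_F^2+25\alpha^2mH .
$$
Sum over $t\in[T]$ and use $\|W^1-U\|_F^2\le4HR^2/m$ to obtain
$$
\frac1T\sum_{t=1}^TL_{\mathcal A}(W^t)-L_*(U)\le\frac{2HR^2}{m\alpha T}+\frac{25\alpha mH}{2}+\frac\epsilon4\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon .
$$
The minimum over $t$ is at most the average, and $U\in B(R)$ was arbitrary. ∎

## Appendix B. Proof of Proposition 5.1

Work on the event constructed in the proof of Theorem 4.1. Let the only training input be a net point $\bar x$, with $\mathcal B(\bar x)=\{\bar x\}$. Choose its label $y$ so that $\tanh y=\lambda:=\epsilon/(200KR)$. Then $L_{\mathcal A}(W)=L_*(W)=\lambda(y-f(W,\bar x))$.

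The bounds on the factors of (4) with masks $\bar D_j$ are two-sided. Taking $k=H+1$ and $Q=1$ there gives $\|\bar J_{H+1,h}\|\ge1/\sqrt2$ for $h\in[H]$. By (a), it follows that $\|\nabla_hf(\bar W,\bar x)\|_F\ge\sqrt m/2$. Define $U\in B(R)$ by moving each layer a distance $r$ in the direction of $\nabla_hf(\bar W,\bar x)$. By (7),
$$
f(U,\bar x)-f(\bar W,\bar x)\ge RH/2-\epsilon/4\ge RH/4 .
$$

The projection $\Pi$ acts on each layer separately and is nonexpansive. So one training step moves each layer by at most $5\alpha\lambda\sqrt m$. If $\alpha T\le KR^2/(m\epsilon)$, then for all $t\le T$,
$$
\|W_h^t-\bar W_h\|_F\le5\alpha T\lambda\sqrt m\le r/40 .
$$
By (6) and Lemma A.5, $f(W^t,\bar x)-f(\bar W,\bar x)\le H\cdot5\sqrt m\cdot r/40=RH/8$. Consequently, for all $t\le T$,
$$
L_{\mathcal A}(W^t)-L_*(U)\ge\frac{\lambda RH}{8}=\frac{H\epsilon}{1600K}>\epsilon .
$$
This proves the proposition. ∎
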